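# Private Contact Chaining: A Dichotomy for Subgraph-Closed Network Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Kearns, Roth, Wu and Yaroslavtsev showed how to search a social network for targeted individuals while protecting the contacts of everyone else. Their noise grows with the number of targeted components found, and they evaluate utility by experiment. We determine on which subgraph-closed classes of networks this growth can be avoided.

Consider any statistic of proximity that has unit sensitivity and looks at most $r$ hops from a candidate, never past a known target. We give a polynomial-time $(\varepsilon,\delta)$-private search that follows this statistic up to additive error $\omega_{2r}(G)\cdot\mathrm{poly}(r,\log(n/\delta),1/\varepsilon)$. Here $\omega_{2r}(G)$ is a sparsity parameter bounded by the weak $2r$-coloring number. The error does not depend on the number of targets or on the maximum degree. Privacy holds on all networks, even if every investigation of another person is observed.

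Conversely, for every network $G$, some such statistic forces error about $\sqrt{\omega_r(G)}/(r\log n)$ on subgraphs of $G$. For a subgraph-closed class, with $\varepsilon=1$ and $\delta=n^{-2}$, error $n^{o(1)}$ is achievable at every fixed radius if and only if the class is nowhere dense.

## 1 Introduction

An agency that traces a disease or a conspiracy uses network data to decide whom to investigate. The cases it finds can reveal the contacts of bystanders. Kearns, Roth, Wu and Yaroslavtsev [KRWY] captured this concern with *protected differential privacy*. They showed that exploring one connected group of targets costs no privacy, and that noisy priorities allow a private move from one group to the next.

Each such move is charged separately. Finding $k$ groups under a fixed privacy guarantee therefore requires, in their analysis, noise of order at least $\sqrt k$. In a long search this can exceed all the evidence available about any one candidate. This leaves their underlying question open: when can a private search find what ordinary contact chaining finds, at a comparable investigative cost?

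We study this question under three demands:

1. The search may run for any length of time and find any number of groups.
2. The analyst may choose any bounded-radius statistic of unit sensitivity, and the network may have hubs of any degree.
3. Investigations may be visible. The guarantee of [KRWY] covers the list of discovered targets, but people who test negative also know that they were tested.

The answer depends on one parameter. The *screening number* $\omega_r(G)$ is the least $w$ such that each vertex can block $w$ others, after which nobody lies within $r$ hops of more than $w$ vertices. We prove the following.

1. **An algorithm for all local statistics** (Theorem 1). For every $r$-local statistic of unit sensitivity, best-first search can be made $(\varepsilon,\delta)$-private with priority error $\omega_{2r}(G)\cdot\mathrm{poly}(r,\log(n/\delta),1/\varepsilon)$. For monotone statistics, this guarantees which targets are found within a given budget (Corollary 1).
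2. **A converse for every network** (Theorem 2). For every $G$, some $r$-local statistic forces error $\Omega(\sqrt{\omega_r(G)}/(r\log n))-1$ on the subgraphs of $G$. In the worst case, the linear dependence on the screening number is optimal (Theorem 3).
3. **A dichotomy** (Corollary 2). Take $\varepsilon=1$ and $\delta=n^{-2}$. At each fixed radius the error is $n^{o(1)}$ on nowhere dense classes, and polylogarithmic on classes of bounded expansion. On every subgraph-closed class that is not nowhere dense, privacy can force a search by short flows to make almost linearly many investigations.

**Earlier work.** Node-private algorithms usually obtain accuracy from a degree bound, through projections or Lipschitz extensions [BBDS, KNRS, RS]. The closest recent work is the stable projection of Aden-Ali et al. [ASSSU], which also combines per-vertex threshold tests by concurrent composition. Clipping degrees does not preserve the score of a high-degree candidate, and even at degree $d$ one person can influence about $d^r$ scores. Charging privacy to individuals [KMS] avoids composition for counting queries, where a person's contribution is determined by that person's own record. This fails for chains through several people. Private degeneracy orderings are known under the weaker notion of edge privacy [DLL].

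We borrow several ideas. The treatment of visible investigations adapts joint differential privacy [KPRU]. Peeling by disjoint short paths comes from Dvořák's admissibility [Dv], stability through strong convexity from [BE], and fractional multiway cuts from [GVY]. The lower bounds adapt reconstruction [DN] and fingerprinting [BUV, BSU]. Nowhere denseness is due to Nešetřil and Ossona de Mendez [NO]. We know of no earlier characterization of a privacy problem by it.

Our bounds are asymptotic. The logarithmic factors are large, and we make no claim of practical performance.

## 2 Preliminaries

A network $G$ has vertex set $V=[n]$, with $n\ge3$. The vertices are partitioned into targeted vertices $\mathcal T$ and protected vertices $\mathcal P$. An algorithm receives $G$ and a seed $s\in\mathcal T$, and learns the status of any other vertex by *examining* it. It outputs the targets it has found, in order. Its *trace* is the sequence of all vertices it examines.

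We write $G\ominus X$ for $G$ with all edges at $X$ removed. The ball $B_G(v,r)$ consists of the vertices within distance $r$ of $v$, including $v$. For a vector $z$, let $z(X)=\sum_{x\in X}z_x$. Norms are Euclidean.

Two random variables are *$(\varepsilon,\delta)$-close* if each gives every event at most $e^\varepsilon$ times the probability the other gives it, plus $\delta$. An algorithm satisfies *$(\varepsilon,\delta)$-protected differential privacy* [KRWY] if, for every partition, its outputs are $(\varepsilon,\delta)$-close on any two networks that differ only in the edges at one protected vertex. Our lower bounds use this definition. Our algorithm meets a stronger one.

**Definition 1 (Trace Privacy).** An algorithm is *$(\varepsilon,\delta)$-trace private* if the following holds for every partition and every $u\in\mathcal P$. Whenever $G$ and $G'$ differ only in the edges at $u$, the traces on $G$ and $G'$, with $u$ erased from both, are $(\varepsilon,\delta)$-close.

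Erasing $u$ is necessary for any search that examines the neighbors of known targets. Trace privacy implies protected differential privacy, since the output can be read from the erased trace.

**Definition 2 (Screening Number).** $\omega_r(G)$ is the least $w$ for which there are sets $Y_v\subseteq V\setminus\{v\}$, one for each $v\in V$, such that $|Y_v|\le w$ and every vertex lies in at most $w$ of the balls $B_{G\ominus Y_v}(v,r)$.

For example, a forest has $\omega_r\le r+1$ whatever its degrees: each vertex blocks its parent. In general $\omega_r(G)$ is at most the weak $r$-coloring number $\mathrm{wcol}_r(G)$ (Lemma 3).

## 3 Algorithmic Framework

A *statistic of proximity* (SoP) gives a score $f(G,v,S)$ to a candidate $v\notin S$, where $S$ is the set of targets found so far. We assume scores lie in $[-n,n]$.

**Definition 3 (Local SoP).** An SoP has *unit sensitivity* if $|f(G,v,S)-f(G\ominus u,v,S)|\le1$ for all $G,v,S$ and all $u\notin S\cup\{v\}$. It is *$r$-local* if this difference is zero whenever, in addition, $u\notin B_{G\ominus S}(v,r)$. It is *monotone* if $f(G,v,S)\le f(G,v,S')$ whenever $S\subseteq S'$ and $v\notin S'$ has no neighbor in $S'$.

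Two examples have all three properties.

- The common-neighbors statistic $\mathsf{CN}$, used in the experiments of [KRWY], is $1$-local.
- Let $\mathsf{Flow}_\ell$ be the largest total weight of paths of length at most $\ell$ from $v$ to $S$, where each path and each vertex outside $S\cup\{v\}$ carries weight at most one. Paths stop on reaching $S$. This vertex-capacitated form of the flow statistic in [KRWY] is $(\ell-1)$-local.

The non-private search $\mathsf{Target}$ of [KRWY] examines an unexamined neighbor of $S$ if one exists. Otherwise it examines a vertex of highest score. We measure error against this rule.

**Definition 4.** A trace is *$\alpha$-greedy* if each step examines a neighbor of the current set $S$ whenever an unexamined one exists, and otherwise examines a vertex whose score is within $\alpha$ of the highest unexamined score.

The obstacle to privacy is that one protected hub can shift the scores of very many candidates. In a sparse network each candidate could afford to ignore a few hubs. But the choice of what to ignore depends on private data, and one hub can change that choice for many candidates. Our algorithm $\mathsf{Screen}$ resolves this in three steps.

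1. *Scatter.* Partition the vertices so that each has a small cut separating it from nearby members of its own class. The classes of all other vertices are differentially private in any one vertex's edges.
2. *Prune.* For each class, compute a minimum-norm fractional cut between its members, and evaluate $f$ with the cut vertices removed. Each score moves only a little. The whole vector of pruned scores has small Euclidean sensitivity, uniformly over $S$.
3. *Sweep.* Run best-first search on the pruned scores, using one noisy threshold test per vertex.

The partition and the cuts do not depend on $f$ and require no examinations. The Technical Appendix contains the details and all proofs.

**Theorem 1.** *Let $r\ge1$, $\varepsilon\in(0,1]$, $\delta\in(0,1/2)$ and $L=\lceil\ln(n/\delta)\rceil$. Let $f$ be an $r$-local SoP of unit sensitivity, and let $B$ be an integer budget. Then $\mathsf{Screen}$ is $(\varepsilon,\delta)$-trace private, makes at most $B$ examinations, and runs in polynomial time given an oracle for $f$. On every $G$, with probability at least $1-\delta$, its trace is $\alpha$-greedy and has length at least $\min(B-\alpha,n-1)$, where*
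$$\alpha=O\!\left(r^8L^{16}\varepsilon^{-5}\,\big(\omega_{2r}(G)+L/\varepsilon\big)\right).$$

The algorithm is not told $\omega_{2r}(G)$, and its privacy needs no sparsity assumption. The bound also places no restriction on $\mathcal T$, so every target may form its own component.

## 4 Theoretical Evaluation

The experiments of [KRWY] plot targets found against examinations made. Theorem 1 gives a guarantee of that kind. Run $\mathsf{Target}$ until no unexamined vertex is adjacent to $S$ or has score at least $\theta$. Let $D(\theta)$ be the set of targets it finds and $Q(\theta)$ the number of examinations it makes.

**Corollary 1.** *Suppose that $f$ in Theorem 1 is also monotone. With probability at least $1-\delta$, simultaneously for all $\theta$ with $Q(\theta)\le B-\alpha$, $\mathsf{Screen}$ finds all of $D(\theta+\alpha)$ within its first $Q(\theta)$ examinations.*

Dependence on the screening number is necessary for every network.

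**Theorem 2.** *There is a constant $c>0$ with the following property. For every $G$ and $r\ge1$ there are a partition, a seed and an $r$-local SoP of unit sensitivity such that the following holds. If a $(1,1/n)$-protected differentially private algorithm examines all vertices in an $\alpha$-greedy order with probability at least $2/3$ on every spanning subgraph of $G$, then*
$$\alpha\ge \frac{c\sqrt{\omega_r(G)}}{r\log n}-1 .$$

Apart from factors polynomial in $r$ and $\log n$, Theorems 1 and 2 differ by a square and by a doubling of the radius. We do not close this gap. The statistic in Theorem 2 is tailored to $G$ and is not claimed to be monotone.

The next bound uses a natural statistic and applies to any order of search. The *$\ell$-subdivision* of a graph replaces each edge by a path with $\ell$ edges.

**Theorem 3.** *Let $\ell\ge1$, $m\ge2$, $k=\lceil3000m^2(1+\ln m)\rceil$, $N\ge2k$ and $f=\mathsf{Flow}_{2\ell}$. There is a family of instances on subgraphs of the $\ell$-subdivision of $K_{m,N+1}$ such that:*

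1. *Every instance has $Q(1)=O(\ell mk)$, and $\omega_r\le m+2$ for all $r$.*
2. *Every $(1,\frac1{20m})$-protected differentially private algorithm that makes at most $N/10$ examinations misses a member of $D(m)$ with probability at least $3/5$ on some instance.*

With $N$ a large multiple of $\ell mk$, this shows that Corollary 1 requires $\alpha>m-1\ge\omega_{2r}-3$ on networks of size polynomial in $m$. So the exponent of $\omega_{2r}$ cannot be lowered.

We now use four known facts about a subgraph-closed class $\mathcal C$.

- $\mathcal C$ fails to be nowhere dense exactly when, for some $\ell$, it contains the $\ell$-subdivision of every clique [NO].
- If $\mathcal C$ is nowhere dense, then $\mathrm{wcol}_r\le n^{o(1)}$ on $\mathcal C$ for each fixed $r$ [NO].
- If $\mathcal C$ has bounded expansion, then $\mathrm{wcol}_r$ is bounded on $\mathcal C$ for each fixed $r$ [Zhu].
- If $\mathcal C$ excludes a fixed minor, then $\mathrm{wcol}_r$ is bounded on $\mathcal C$ by a polynomial in $r$ [HOQRS].

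**Corollary 2 (Dichotomy).** *Let $\mathcal C$ be closed under subgraphs, and take $\varepsilon=1$ and $\delta=n^{-2}$.*

1. *If $\mathcal C$ is nowhere dense, then for every fixed $r$, Theorem 1 and Corollary 1 hold on $\mathcal C$ with $\alpha=n^{o(1)}$. If $\mathcal C$ has bounded expansion, then $\alpha=O_{\mathcal C,r}(\log^{17}n)$. If $\mathcal C$ excludes a minor, then $\alpha=\mathrm{poly}(r,\log n)$ for all $r$.*
2. *Otherwise there is an $\ell$ such that the following holds for $f=\mathsf{Flow}_{2\ell}$, every fixed $\eta\in(0,1/4)$ and all large $n$. There are $n$-vertex instances in $\mathcal C$ with $Q(1)\le n^{3\eta+o(1)}$. Any protected differentially private algorithm that finds $D(n^\eta)$ with probability at least $1/2$ on each of them needs budget $\Omega(n^{1-\eta})$.*

# Technical Appendix

## A Model & Preliminaries

Throughout, $H=2r$. The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants. For a path $P$ starting at $v$, we write $P^\circ$ for its set of vertices other than $v$.

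If $p^*$ is the point of least norm in a closed convex set, then every $p$ in that set satisfies
$$\|p-p^*\|^2\le\|p\|^2-\|p^*\|^2. \tag{1}$$

### A.1 Basic Privacy Tools

Call two distributions *$\rho$-concentrated* if their Rényi divergences of every order $\lambda>1$, in both directions, are at most $\lambda\rho$.

**Lemma 1 ([BS]).**

1. *A pair that is $(\varepsilon,0)$-close is $\varepsilon^2/2$-concentrated.*
2. *A $\rho$-concentrated pair is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-close. In particular, it is $(\varepsilon,\delta)$-close if $\rho\le\varepsilon^2/(9L)$.*
3. *Suppose $k$ adaptively chosen vectors are released with independent $N(0,\sigma^2)$ noise in each coordinate. If, for each history, the next vector differs by norm at most $d$ between two inputs, then the two transcripts are $kd^2/(2\sigma^2)$-concentrated.*

A *threshold test of scale $\beta$* is the sparse vector mechanism [DR]. It draws $\xi\sim\mathrm{Lap}(\beta)$ once. On each query $q$ it draws a fresh $\zeta\sim\mathrm{Lap}(\beta)$ and reports whether $q+\xi+\zeta\ge0$. It retires after its first positive answer. The next lemma is a case of concurrent composition [VW].

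**Lemma 2.** *Run independent threshold tests of scale $\beta$, indexed by $v$, for a bounded number of steps. At each step, the past answers determine which test is queried and which query is asked. Suppose each query to test $v$ differs by at most $\eta_v$ between two inputs. Then test $v$ alone gives $(3\eta_v/\beta,0)$-close answers, and the full transcripts are $9\|\eta\|^2/(2\beta^2)$-concentrated.*

*Proof.* Let $\varepsilon_v=3\eta_v/\beta$. Lowering $\xi$ by $\eta_v$ preserves all negative answers when the input is switched. Raising the last $\zeta$ by $2\eta_v$ then preserves a positive answer. So the likelihood ratio $R_v$ of the answers of test $v$ always lies in $[e^{-\varepsilon_v},e^{\varepsilon_v}]$.

The likelihood ratio of the transcript is $\prod_vR_v$. Under the second input, each step changes a single $R_v$ and preserves its conditional mean. Let $g_v$ be the affine function that agrees with $x^\lambda$ at $e^{\pm\varepsilon_v}$, with $g_v=1$ if $\varepsilon_v=0$. Then $\prod_vg_v(R_v)$ is a martingale. By convexity, $\mathbb E\prod_vR_v^\lambda\le\prod_vg_v(1)$.

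Finally, $g_v(1)$ is the $\lambda$-th moment of the likelihood ratio of $\varepsilon_v$-randomized response. By Lemma 1(1), it is at most $e^{\lambda(\lambda-1)\varepsilon_v^2/2}$. ∎

### A.2 The Screening Number

Given an ordering of $V$, a vertex $x$ is *weakly $r$-reachable* from $v$ if it is the earliest vertex on some $v$–$x$ path of length at most $r$. The number $\mathrm{wcol}_r(G)$ is the minimum, over orderings, of the largest number of vertices weakly $r$-reachable from one vertex.

**Lemma 3.** $\omega_r(G)\le\mathrm{wcol}_r(G)$.

*Proof.* In an optimal ordering, let $Y_v$ consist of the vertices other than $v$ that are weakly $r$-reachable from $v$. A path of length at most $r$ from $v$ that avoids $Y_v$ has no vertex earlier than $v$, because the first such vertex would be in $Y_v$. So if $x\in B_{G\ominus Y_v}(v,r)$, then $v$ is weakly $r$-reachable from $x$. ∎

**Lemma 4.** *There is a linear program whose value $\omega^*(G)$ satisfies $\omega^*(G)\le\omega_H(G)\le2H\omega^*(G)$ and $0\le\omega^*(G)-\omega^*(G\ominus u)\le1$ for every $u$.*

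*Proof.* Minimize $w$ over nonnegative variables $y_v(x)$ and $g_v(x)$, subject to:

- $\sum_xy_v(x)\le w$ for each $v$;
- $\sum_vg_v(x)\le w$ for each $x$;
- $g_v(x)+y_v(P^\circ)\ge1$ for each $v$–$x$ path $P$ of length between $0$ and $H$.

The indicators of the sets $Y_v$ and of their balls are feasible, so $\omega^*\le\omega_H$. Conversely, put $Y_v=\{x\ne v:y_v(x)\ge1/(2H)\}$. Then $|Y_v|\le2H\omega^*$. Every $x$ in the resulting ball has $g_v(x)\ge1/2$, so $x$ lies in at most $2\omega^*$ balls.

Removing edges only removes constraints. A solution for $G\ominus u$ becomes feasible for $G$ after setting $y_v(u)=1$ for all $v\ne u$ and $g_u(x)=1$ for all $x$. This raises $w$ by at most one. ∎

## B Statistics of Proximity

Fix an $r$-local SoP $f$ of unit sensitivity. Apart from its range, we use only the following property.

**Lemma 5.** *If $X\cap(S\cup\{v\})=\emptyset$, then*
$$|f(G,v,S)-f(G\ominus X,v,S)|\le|X\cap B_{G\ominus S}(v,r)|.$$

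*Proof.* Isolate the members of $X$ one at a time. Distances never decrease, so those outside the ball have no effect. Each of the others changes $f$ by at most one. ∎

## C SoP Based Search on Sparse Networks

### C.1 Scattering the Vertices

**Definition 5.** A partition of $V$ is *$(a,b)$-scattered* in $G$ if it has at most $ab$ classes and the following holds for each class $A$ and each $v\in A$. There is a set $C_v\subseteq V\setminus\{v\}$, with $|C_v|\le a$ and $|C_v\cap A|\le b$, that meets every path of length at most $H$ from $v$ to $A\setminus\{v\}$.

Given an integer $w\ge1$, set
$$J=\lfloor\log_2n\rfloor+1,\quad \gamma=\frac{c\varepsilon^2}{L^4},\quad \tau=\frac{32wH(J+2)^3}{\gamma^2},\quad \Lambda=(J+2)\tau,\quad K=\gamma\tau^2,$$
$$\sigma=\frac{\tau}{4\sqrt{2\ln(2nJ^2/\delta)}},\qquad a=\lceil H\Lambda\rceil,\qquad b=\lceil\log_2(n/\delta)\rceil+1 .$$
These choices give
$$H\Lambda^3\le K^2,\qquad 32wH\Lambda^3\le K\tau^2,\qquad 4w\le\tau. \tag{2}$$

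Let $v\in A\subseteq V$. A *fan* at $v$ assigns weights $\phi_P\ge0$ to the paths of length at most $H$ from $v$ to $A\setminus\{v\}$. Its total weight must be at most $\Lambda$, and each $x\ne v$ must carry load $\sum_{P\ni x}\phi_P\le1$. The loads sum to at most $H\Lambda$, so the load vector has norm at most $\sqrt{H\Lambda}$.

For prices $\pi\in\mathbb R_{\ge0}^V$, define
$$\kappa_v(\pi)=\max_{\text{fans }\phi}\ \sum_P\phi_P\,\big(1-\pi(P^\circ)\big).$$
This function is convex and $\sqrt{H\Lambda}$-Lipschitz, with values in $[0,\Lambda]$.

We want to detect the vertices with large $\kappa_v(0)$. Prices let us discount a hub once, on behalf of all the vertices that use it. For $R\subseteq A$ and $\theta\ge0$, consider the program
$$\min_{\pi\ge0,\ y\in\mathbb R^R}\ \|y\|^2+K\|\pi\|^2\quad\text{subject to}\quad y_v\ge\kappa_v(\pi)-\theta\ \ (v\in R). \tag{3}$$
At the optimum, $y_v=(\kappa_v(\pi)-\theta)_+$. We set $y_v=0$ for $v\notin R$.

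> **Algorithm 1: $\mathsf{Scatter}(G,w)$**
>
> 1. Set $A=V$.
> 2. For each phase $i=1,\dots,J$:
>    - Set $R=A$.
>    - For each round $j=1,\dots,J$, solve (3) with $\theta=j\tau$. Add independent $N(0,\sigma^2)$ noise to each $y_v$. Remove from $R$ all vertices whose noisy value is at least $\tau/4$.
>    - Assign phase $i$ to the vertices left in $R$, and set $A=A\setminus R$.
> 3. Assign phase $J$ to any vertex still in $A$.
> 4. Give each vertex an independent uniform label in $[a]$. Return the partition by the pair (phase, label).

**Lemma 6.** *Let $y$ solve (3) for $(G,A,R,\theta)$, and let $y'$ solve it for $(G\ominus u,A',R',\theta)$. Suppose $A,A'$ agree outside $u$, and so do $R,R'$. Then $\sum_{v\ne u}(y_v-y'_v)^2\le4K$.*

*Proof.* For $(G,A)$, let $y(\pi)$ be the vector with entries $(\kappa_v(\pi)-\theta)_+$ for $v\in R\setminus\{u\}$. Put $F(\pi)=\|y(\pi)\|^2+K\|\pi\|^2$, and let $\pi^0$ minimize $F$. By (1),
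$$\|y(\pi)-y(\pi^0)\|^2+K\|\pi-\pi^0\|^2\le F(\pi)-F(\pi^0). \tag{4}$$
We show that, outside $u$, both $y$ and $y'$ are within $\sqrt K$ of $y(\pi^0)$.

The optimal prices $\pi^*$ for $G$ minimize $F+g$, where $g=(\kappa_u-\theta)_+^2$ if $u\in R$ and $g=0$ otherwise. The function $g$ is $M$-Lipschitz for $M=2\Lambda\sqrt{H\Lambda}$. With $d=\|\pi^*-\pi^0\|$, optimality gives $F(\pi^*)-F(\pi^0)\le Md$. By (4) and (2),
$$\|y(\pi^*)-y(\pi^0)\|^2\le Md-Kd^2\le\frac{M^2}{4K}=\frac{H\Lambda^3}{K}\le K .$$

Now let $F'$ be the objective for $G\ominus u$, as a function of the prices, and let $\pi'$ minimize it. The isolated vertex $u$ has $y'_u=0$, and every other vertex has only lost fans. Hence $F'\le F$.

Obtain $\pi^+$ from $\pi'$ by setting the price of $u$ to one. Paths containing $u$ then have nonpositive value, so $y(\pi^+)$ agrees with $y'$ outside $u$. Moreover,
$$F(\pi^+)\le F'(\pi')+K\le F'(\pi^0)+K\le F(\pi^0)+K .$$
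By (4), $\|y(\pi^+)-y(\pi^0)\|^2\le K$. ∎

**Lemma 7.** *For all $G$, $u$ and $w$, the phases and labels that $\mathsf{Scatter}$ gives to $V\setminus\{u\}$ on $G$ and on $G\ominus u$ are $(\varepsilon,\delta)$-close.*

*Proof.* Fix all the noise added to coordinate $u$. Consider the transcript of the noisy values of the other coordinates. Each prefix determines $A\setminus\{u\}$ and $R\setminus\{u\}$. Together with the input network, it also determines whether $u$ belongs to $A$ and to $R$.

Lemma 6 applies whatever these two memberships are. By Lemma 1(3), the transcripts are $\rho$-concentrated with $\rho=2J^2K/\sigma^2=O(\gamma L^3)$. For small $c$ this is at most $\varepsilon^2/(9L)$. The phases of $V\setminus\{u\}$ are a function of the transcript, and the labels are independent of it. ∎

**Lemma 8.** *If $w\ge\omega_H(G)$, then $\mathsf{Scatter}(G,w)$ is $(a,b)$-scattered in $G$ with probability at least $1-2\delta$.*

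*Proof.* Let the sets $Y_v$ witness $\omega_H(G)\le w$, and write $B_v=B_{G\ominus Y_v}(v,H)$. In any fan at $v$, the paths meeting $Y_v$ have total weight at most $w$. All other paths lie inside $B_v$.

With probability at least $1-\delta$, every Gaussian noise value has magnitude below $\tau/4$. Assume this event.

*One round.* Let $N$ be the number of $v\in R$ with $\kappa_v(0)>\theta$. Comparing with zero prices shows that the optimal prices satisfy $K\|\pi\|^2\le\Lambda^2N$. Therefore
$$\sum_v\|\pi|_{B_v}\|^2\le w\|\pi\|^2\le w\Lambda^2N/K .$$
By Markov's inequality and (2), at most $16wH\Lambda^3N/(K\tau^2)\le N/2$ vertices have $\sqrt{H\Lambda}\,\|\pi|_{B_v}\|>\tau/4$.

For any other $v\in R$, take an optimal fan at zero prices and discard the paths that meet $Y_v$. This gives
$$\kappa_v(\pi)\ge\kappa_v(0)-w-\tau/4\ge\kappa_v(0)-\tau/2 .$$
If also $\kappa_v(0)>\theta+\tau$, then $y_v\ge\tau/2$ and $v$ is removed. So at most $N/2$ vertices with $\kappa_v(0)>\theta+\tau$ survive the round.

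*One phase.* By induction, after round $j$ at most $n/2^j$ vertices of $R$ have $\kappa_v(0)>(j+1)\tau$. After round $J$, every $v\in R$ therefore has $\kappa_v(0)<\Lambda$.

For such a $v$, take a maximal family of paths of length at most $H$ from $v$ to $A\setminus\{v\}$ that are disjoint except at $v$. It has fewer than $\Lambda$ members. Let $C_v$ be the union of their sets $P^\circ$. Then $|C_v|\le a$, and by maximality $C_v$ meets every such path.

*All phases.* A vertex with $\kappa_v(0)\le\tau$ has $y_v=0$ in every round of the phase, so it is never removed from $R$. Also,
$$\sum_{v\in A}\kappa_v(0)\le\sum_{v\in A}\big(w+|B_v\cap A|\big)\le2w|A| .$$
Thus at most $2w|A|/\tau\le|A|/2$ vertices pass to the next phase. None remain after $J$ phases.

*Labels.* The sets $C_v$ do not depend on the labels. The probability that $b$ members of $C_v$ share the label of $v$ is at most $\binom ab a^{-b}\le1/b!\le\delta/n$. Finally, there are at most $aJ\le ab$ classes. ∎

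### C.2 Pruning the Statistic

Put $h=H+1$ and $t=1/(8rh)$. Given $z\in\mathbb R^V$, define the *cost* of a path $P$ with $|P|$ edges as
$$\mathrm{cost}(P)=z(\mathrm{int}\,P)+|P|/h,$$
where $\mathrm{int}\,P$ is its set of interior vertices.

> **Algorithm 2: $\mathsf{Prune}(G,\text{partition})$**
>
> For each class $A$, use a variable $z_x$ for every $x\in V$ and a variable $e_{vv'}$ for every unordered pair of distinct members of $A$. Minimize $\|z\|^2+a\|e\|^2$ subject to
> $$e_{vv'}+\mathrm{cost}(P)\ge1\quad\text{for every such pair and every $v$–$v'$ path $P$ with }|P|\le H. \tag{5}$$
> Let $Z_\rho=\{x:z_x>\rho\}$. For $v\in A$, with $\rho$ uniform on $[t,2t]$, define
> $$\tilde f_G(v,S)=\mathbb E_\rho\, f\big(G\ominus(Z_\rho\setminus(S\cup\{v\})),\,v,\,S\big).$$

The variables $e_{vv'}$ excuse the few pairs that would be expensive to separate.

The *territory* $T_v$ of $v\in A$ is the set of vertices $x\ne v$ that can be reached from $v$ by a path $P$ with $|P|\le r$ and $z\le2t$ throughout $P^\circ$. Put $p=8bh+1$.

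**Lemma 9.** *Suppose the partition is $(a,b)$-scattered in $G$. For each class $A$, the optimum of (5) has all its entries in $[0,1]$, and:*

1. *Each vertex lies in at most $p$ of the territories $T_v$, $v\in A$.*
2. *$z(T_v)\le2Habp$ for each $v\in A$.*
3. *$z\big(B_{G\ominus C_v}(v,r)\big)\le5Hab^2$ for each $v\in A$.*

*Proof.* The optimality conditions give multipliers $\phi_P\ge0$, supported on tight constraints, with
$$z_x=\sum_{P:\,x\in\mathrm{int}P}\phi_P,\qquad a\,e_{vv'}=\sum_{P\text{ joins }v,v'}\phi_P .$$
So all entries are nonnegative. Every positive entry appears in a tight constraint and is therefore at most one.

Every path in (5) with an end at $v$ meets $C_v$, either in its interior or at its other end. Hence
$$a\sum_{v'}e_{vv'}=\sum_{P\text{ ends at }v}\phi_P\le z(C_v)+a\sum_{v'\in C_v\cap A}e_{vv'}\le2ab. \tag{6}$$

Call $v'$ a *partner* of $v$ if $v'=v$ or $e_{vv'}\ge1/(4h)$. By (6), $v$ has at most $p$ partners.

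Any $v'\in A$ joined to $v$ by a walk of cost at most $1-1/(4h)$ is a partner of $v$. Indeed, if $v'\neq v$, the walk contains a $v$–$v'$ path of no greater cost. That path has fewer than $h$ edges, so (5) applies to it.

A path $P$ witnessing $x\in T_v$ satisfies
$$\mathrm{cost}(P)+z_x\le\frac rh+2tr=\frac12-\frac1{4h}. \tag{7}$$

*Part 1.* If $x\in T_v\cap T_{v'}$, join the two witnessing paths. By (7), $v'$ is a partner of $v$.

*Part 2.* Suppose $\phi_P>0$ and $P$ has an interior vertex $x\in T_v$. Since $P$ is tight, $\mathrm{cost}(P)\le1$. So one of the two pieces into which $x$ splits $P$ costs at most $1/2$. By (7), the end of that piece is a partner of $v$. By (6), all such paths $P$ have total weight at most $2abp$. Each has at most $H$ interior vertices.

*Part 3.* Suppose a path $P$ in (5) has an interior vertex $x\in B_{G\ominus C_v}(v,r)$, and $v$ is not an end of $P$. Walk from $v$ to $x$ in at most $r$ steps, avoiding $C_v$, and continue along $P$ to its nearer end. This walk has length at most $H$, so it meets $C_v$, necessarily on $P$.

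Thus every path in (5) with an interior vertex in this ball has an end in $\{v\}\cup(C_v\cap A)$ or an interior vertex in $C_v$. The total weight of such paths is at most $(b+1)\cdot2ab+a\le5ab^2$. ∎

Set $\Gamma=Cab^2r^5$.

**Lemma 10.** *Suppose the partition is $(a,b)$-scattered in $G$.*

1. *For all $v$ and $S$, $|\tilde f_G(v,S)-f(G,v,S)|\le\Gamma$.*
2. *Fix $u$, and run $\mathsf{Prune}$ on $G'=G\ominus u$ with the same partition. For $v\ne u$ let*
$$\eta_v=\max_{S\subseteq V\setminus\{u,v\}}|\tilde f_G(v,S)-\tilde f_{G'}(v,S)|.$$
*Then $\|\eta\|\le\Gamma$.*

*Proof.* Throughout, write $X=Z_\rho\setminus(S\cup\{v\})$.

*Part 1.* Let $Y=C_v\setminus S$, and pass through the networks
$$G,\qquad G\ominus Y,\qquad G\ominus(Y\cup X),\qquad G\ominus X .$$
The first and last steps each change $f$ by at most $a$. By Lemmas 5 and 9(3), the middle step changes it by at most $|X\cap B_{G\ominus C_v}(v,r)|\le5Hab^2/t$. The total is $O(ab^2r^3)$.

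*Part 2.* The partition is also scattered in $G'$. Fix a class $A$. Use primes for the solution and the territories in $G'$, and put $d=z-z'$.

We first bound $\|d\|$. The solution $(z,e)$ is feasible for $G'$. Conversely, we can make $(z',e')$ feasible for $G$ as follows. Raise $z'_u$ to one. If $u\in A$, also raise $z'_x$ to one for $x\in C_u$, and $e'_{uv}$ to one for $v\in C_u\cap A$. Comparing objective values, (1) gives
$$\|d\|^2\le1+2ab\cdot\mathbf 1[u\in A]. \tag{8}$$

Now fix $v\in A\setminus\{u\}$ and $S$. Let $X'=\big(Z'_\rho\setminus(S\cup\{v\})\big)\cup\{u\}$. We must compare $f$ on $G\ominus X$ and on $G\ominus X'$.

Since $\rho\le2t$, the radius-$r$ ball around $v$ in $G\ominus(X\cup S)$ lies in $T_v\cup\{v\}$. Likewise, the ball in $G\ominus(X'\cup S)$ lies in $T'_v\cup\{v\}$. Compare both networks with $G\ominus(X\cup X')$. By Lemma 5, the two values of $f$ differ by at most
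$$|(X'\setminus X)\cap T_v|+|(X\setminus X')\cap T'_v| .$$

A vertex $x\ne u$ contributes only when $\rho$ lies between $z_x$ and $z'_x$. This has probability at most $|d_x|/t$. It has probability zero unless $\max(z_x,z'_x)>t$, and in that case $z_x\ge t/2$ or $|d_x|>t/2$. By Lemma 9(2) and (8), the number of such vertices in $T_v$ is at most
$$M=\frac{4Habp}{t}+\frac{12ab}{t^2}=O(ab^2r^4).$$
By symmetry, the same bound holds in $T'_v$. The Cauchy–Schwarz inequality now gives a bound that does not depend on $S$:
$$\eta_v\le\mathbf 1[u\in T_v]+\frac{\sqrt M}{t}\big(\|d|_{T_v}\|+\|d|_{T'_v}\|\big).$$

By Lemma 9(1),
$$\sum_{v\in A\setminus\{u\}}\eta_v^2\le3p+\frac{6pM}{t^2}\|d\|^2 .$$
There are at most $ab$ classes, and only one contains $u$. By (8), their values of $\|d\|^2$ sum to at most $3ab$. Therefore $\|\eta\|^2=O(abpM/t^2)=O(a^2b^4r^9)$, which is at most $\Gamma^2$. ∎

### C.3 The Full Algorithm

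> **Algorithm 3: $\mathsf{Screen}(G,s,f,B)$**
>
> 1. Set $w=\lceil2H\max\{1,\ \omega^*(G)+\mathrm{Lap}(1/\varepsilon)+L/\varepsilon\}\rceil$. Run $\mathsf{Scatter}(G,w)$ and then $\mathsf{Prune}$.
> 2. Give each vertex its own threshold test of scale $\beta=7\Gamma\sqrt L/\varepsilon$. Set $S=\{s\}$ and treat $s$ as already examined.
> 3. Make passes at the levels $\theta=+\infty,\ n,\ n-1,\dots,-n,\ -\infty$. Each pass gives every vertex one *slot*, in index order. In its slot, an unexamined vertex $v$ is examined if:
>    - $\theta=+\infty$ and $v$ has a neighbor in $S$; or
>    - $\theta$ is finite and the test of $v$ answers positively on $\tilde f_G(v,S)-\theta$; or
>    - $\theta=-\infty$.
> 4. When a target is found, output it, add it to $S$, and restart step 3.
>
> *Budget guard.* Let $\nu=CL/\varepsilon$. Before each slot, give the query (examinations so far) $-\,B+\nu$ to one further threshold test, of scale $3/\varepsilon$. Halt on a positive answer. Also halt if $B$ examinations have been made.

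Examining a protected vertex does not restart the passes. So it has no effect on which tests the other vertices undergo.

**Proof of Theorem 1.** We prove the theorem with $O(\varepsilon)$ and $O(\delta)$ in place of $\varepsilon$ and $\delta$. Rescaling by absolute constants then gives the statement.

By Lemmas 4 and 8, with probability at least $1-3\delta$ we have
$$\omega_H(G)\le w=O\big(r(\omega_H(G)+L/\varepsilon)\big)$$
and the partition is $(a,b)$-scattered in $G$. Call this event $\mathcal E$.

There are $O(n^3)$ slots. So with probability $1-O(\delta)$, every vertex test has total noise $O(\beta L)$ on every query, and the guard always has total noise below $\nu$ in magnitude.

*Accuracy.* Assume both events. The guard cannot halt the search before $B-2\nu$ examinations. By Lemma 10(1), every noisy score is within $\alpha_0=\Gamma+O(\beta L)$ of the true score.

A vertex examined at level $+\infty$ is a neighbor of $S$. If $v$ is examined at a lower level $\theta$, then a full pass at $+\infty$ has been completed with the current $S$. So $S$ has no unexamined neighbor.

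If $\theta$ is finite, then $v$ has score at least $\theta-\alpha_0$. Every unexamined vertex has score at most $\theta+1+\alpha_0$, either because it failed at level $\theta+1$ or because $\theta=n$. If $\theta=-\infty$, all unexamined scores lie in $[-n,-n+\alpha_0]$. Hence the trace is $(2\alpha_0+1)$-greedy.

Finally, $a=O(wr^2L^{12}\varepsilon^{-4})$ and $b=O(L)$. So $\alpha_0=O(wr^7L^{16}\varepsilon^{-5})$, which gives the stated $\alpha$.

*Privacy without the guard.* Two networks that differ only at $u$ have the same $G\ominus u$. It therefore suffices to compare $G$ with $G'=G\ominus u$, for $u\in\mathcal P$.

Define the *view* to be the outcomes of all slots that do not belong to $u$. Since the statuses are fixed and $u$ is protected, the view determines $S$ and the schedule of slots at all times. Consider a hybrid run that computes $w$ and the partition from $G$, and then uses $G'$ for pruning and searching.

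First compare the hybrid with the run on $G'$. The vertex $u$ is isolated in $G'$, so it appears in no constraint (5), and its class does not affect the view. By Lemmas 4 and 7, the value $w$ and the classes of $V\setminus\{u\}$ are jointly $(2\varepsilon,O(\delta))$-close in the two runs. Hence so are the views.

Next compare the hybrid with the run on $G$. Fix $w$ and a partition for which $\mathcal E$ holds. For $v\ne u$, adjacency to $S$ is the same in $G$ and $G'$. Every query to the test of $v$ differs by at most $\eta_v$, and $\|\eta\|\le\Gamma$ by Lemma 10(2). By Lemma 2, the views are $\rho$-concentrated with
$$\rho=\frac{9\Gamma^2}{2\beta^2}\le\frac{\varepsilon^2}{9L}.$$
So they are $(\varepsilon,\delta)$-close. Accounting for the failure of $\mathcal E$ and chaining the two comparisons, the views on $G$ and $G'$ are $(O(\varepsilon),O(\delta))$-close.

*The guard.* Fix an unguarded run on either network. Leaving $u$ out of the count changes each guard query by at most one. By Lemma 2, the halting slots with and without this change are $(\varepsilon,0)$-close. With $u$ left out, the halting slot is a randomized function of the view alone. The forced halt at $B$ changes the trace only if the guard's noise exceeds $\nu$, which has probability $O(\delta)$. So the erased traces of the guarded runs are $(O(\varepsilon),O(\delta))$-close.

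*Running time.* By linear programming duality, $\kappa_v(\pi)\le q$ holds exactly when there are $\lambda\ge0$ and $g\in\mathbb R^V_{\ge0}$ such that $\Lambda\lambda+g(V)\le q$ and $\lambda+g(P^\circ)+\pi(P^\circ)\ge1$ for every path $P$ allowed in a fan at $v$.

After this substitution, all path constraints in Lemma 4, (3) and (5) are lower bounds on shortest paths with boundedly many edges and nonnegative weights. They can be written with one distance variable for each source, vertex and number of hops. All three programs thus become linear or convex quadratic programs of polynomial size.

The set $Z_\rho$ takes at most $n+1$ values, so each pruned score needs at most $n+1$ calls to $f$. As usual, we count drawing a noise sample as one operation. ∎

**Proof of Corollary 1.** Call a set $W\ni s$ *$\theta$-closed* if no $v\notin W$ is adjacent to $W\cap\mathcal T$ or has $f(G,v,W\cap\mathcal T)\ge\theta$. Call an examination *$\theta$-justified* if its vertex is adjacent to the current $S$ or has score at least $\theta$.

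By monotonicity, a sequence of $\theta$-justified examinations starting from $s$ never leaves a $\theta$-closed set. Hence the seed and the $Q(\theta)$ vertices examined by $\mathsf{Target}$ form the least $\theta$-closed set $W_\theta$.

Take the longest $\theta$-justified prefix of the trace of $\mathsf{Screen}$. It lies in $W_\theta$, so its length is at most $Q(\theta)$. If another examination follows, then $\alpha$-greediness shows that the prefix together with $s$ is $(\theta+\alpha)$-closed. If none follows, the prefix has length at least $\min(B-\alpha,n-1)\ge Q(\theta)$, so together with $s$ it equals $W_\theta$. In both cases the prefix and $s$ cover $W_{\theta+\alpha}\supseteq D(\theta+\alpha)$. ∎

## D Lower Bounds

### D.1 A Lower Bound for Every Network

Say that $v$ is *$k$-attached* to $Z$ if $B_{G\ominus Y}(v,r)$ meets $Z\setminus\{v\}$ for every $Y\subseteq V\setminus\{v\}$ with $|Y|\le k$.

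**Lemma 11.** *Let $k\ge1$. Suppose that for every nonempty $Z$, at most $|Z|$ vertices are $k$-attached to $Z$. Then $\omega_r(G)=O(k\log^2n)$.*

*Proof.* Fix a probability distribution $\mu$ on $V$. Let $\beta_v$ be the minimum of $\mu(B_{G\ominus Y}(v,r)\setminus\{v\})$ over sets $Y\not\ni v$ of size at most $k$.

For $\beta\in(0,1]$, draw $\lceil(k+2)\ln n/\beta\rceil$ samples from $\mu$ to form a set $Z$. There are at most $n^{k+1}$ pairs $(v,Y)$. So with positive probability, $Z$ meets every one of these punctured balls that has measure at least $\beta$. Every $v$ with $\beta_v\ge\beta$ is then $k$-attached to $Z$, so there are $O(k\log n/\beta)$ such vertices.

It follows that the $j$-th largest $\beta_v$ is $O(k\log n/j)$. Hence $\sum_v\beta_v=O(k\log^2n)$.

This holds for every $\mu$. By the minimax theorem, there is a distribution on tuples $(Y_v)_v$ under which each vertex lies in $O(k\log^2n)$ balls in expectation. Draw the sets $Y_v$ independently from their marginals. A Chernoff bound and a union bound finish the proof. ∎

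**Proof of Theorem 2.** We may assume $\omega_r(G)\ge(r\log n/c)^2$, since otherwise the bound is negative. The constant $c$ is chosen last.

By Lemma 11, for some $k=\Omega(\omega_r(G)/\log^2n)$ there are a nonempty set $Z$ and a set $U$ of more than $|Z|$ vertices that are $k$-attached to $Z$. By taking a maximal family, we find for each $v\in U$ more than $k/r$ paths of length at most $r$ to $Z\setminus\{v\}$. These paths are disjoint except at $v$ and have no interior vertex in $Z$. In particular $|U|>|Z|>k/r\ge18r$. Put $m=\lceil k/(4r)\rceil$.

*The instance.* Mark each member of $U$ independently with probability $1/(2r)$. Call a path $P$ *clean* if $P^\circ$ has no marked vertex. Each path is clean with probability at least $1/2$. By Markov's inequality, $v$ has at least $m$ clean paths with probability at least $1/3$, independently of its own mark.

So for some marking, at least $|U|/(6r)\ge3$ marked vertices each have $m$ clean paths. Choose one of them as the seed $s$. Discard at most one more, and arrange the remaining set $M$ in pairs. Then $|Z|\le18r|M|$. Let $\mathcal T=M\cup\{s\}$.

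Keep exactly $m$ clean paths for each $v\in M$, and let $G_0$ be the spanning subgraph formed by their edges. No two targets are adjacent in $G_0$. Let $Z_0\subseteq Z$ be the set of far ends of the kept paths. All its members are protected.

Given signs $\sigma_P=\pm1$, define
$$f(G',v,S)=\sum_{P\text{ kept for }v}\sigma_P\cdot\mathbf 1[P\subseteq G',\ P\cap S=\emptyset]$$
for $v\in M$, and let $f=0$ for other vertices. This SoP is $r$-local and has unit sensitivity.

For $x\in\{0,1\}^{Z_0}$, let $G_x=G_0\ominus\{z:x_z=0\}$. Throughout any search of $G_x$, the score of $v\in M$ is $f_v(x)=\sum_z\sigma_{vz}x_z$. Here $\sigma_{vz}$ is the sign of the kept $v$–$z$ path, or zero if there is none. Draw the bits $x_z$ independently with mean $q\le1/2$, to be fixed below.

*Accuracy forces correlation.* In each pair, let $o_v=1$ for the member that is output first and $o_v=-1$ for the other. Break ties by index if neither is output. Put
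$$\Phi=\sum_{v\in M}o_vf_v(x),\qquad \Psi=\sum_{\text{pairs }\{v,v'\}}|f_v(x)-f_{v'}(x)| .$$
We always have $\Phi\ge-\Psi$. No target is ever adjacent to $S$, so a complete $\alpha$-greedy trace gives $\Phi\ge\Psi-\alpha|M|$. Therefore
$$\mathbb E\Phi\ge\mathbb E\Psi/3-\alpha|M| .$$

*Privacy limits correlation.* Write $\Phi=\sum_zx_zW_z$, where $W_z=\sum_vo_v\sigma_{vz}$. We have $|W_z|\le d_z$, the number of kept paths ending at $z$. Privacy for $z$ gives
$$\mathbb E\big[|W_z|\mid x_z=1\big]\le e\,\mathbb E\big[|W_z|\mid x_z=0\big]+d_z/n\le2e\,\mathbb E|W_z|+d_z/n .$$
Let $\Sigma$ be the maximum of $\sum_{v,z}o_v\sigma_{vz}o'_z$ over all sign vectors $o$ and $o'$. Then $\sum_z|W_z|\le\Sigma$. Since $\sum_zd_z=m|M|\le n|M|$, we get $\mathbb E\Phi\le2eq\Sigma+|M|$.

Combining the two estimates,
$$(\alpha+1)|M|\ge\mathbb E_x\Psi/3-2eq\Sigma. \tag{9}$$
The right side depends on the signs but not on the algorithm.

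*Choosing the signs.* Take the signs to be independent and uniform. Then $\Sigma$ is a maximum of $2^{|M|+|Z_0|}$ sums, each of $m|M|$ independent signs. So $\mathbb E\Sigma=O(|M|\sqrt{rm})$.

Given $x$, each difference $f_v(x)-f_{v'}(x)$ is a sum of independent signs, and the number contributed by $v$ has distribution $\mathrm{Bin}(m,q)$. If $qm\ge1$, Khintchine's inequality gives $\mathbb E\Psi=\Omega(|M|\sqrt{qm})$.

Let $q$ be a small absolute constant divided by $r$. Then $qm\ge1$ once $c$ is small, and the right side of (9) has expectation $\Omega(|M|\sqrt{m/r})$. Fix signs that attain at least this value. Then
$$\alpha+1=\Omega\big(\sqrt{m/r}\big)=\Omega\big(\sqrt{\omega_r(G)}/(r\log n)\big).\qquad∎$$

### D.2 A Budget Lower Bound for Flows

**Proof of Theorem 3.** Start with the $\ell$-subdivision of $K_{m,N+1}$. Call the $m$ vertices on one side *hubs* $u_1,\dots,u_m$. Call the $N+1$ vertices on the other side *centers*. One center is the seed $s$, and all its paths to the hubs are kept.

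Choose distinct targets $t_1,\dots,t_k$ uniformly from the other centers. All remaining vertices are protected. On the path from $t_j$ to $u_i$, keep the edge at $u_i$ exactly when a bit $x_{ij}$ equals one. On the paths from the $N-k$ protected centers, delete every edge at a hub.

*Part 1.* At threshold one, $\mathsf{Target}$ stays inside the component of $s$, which has $O(\ell mk)$ vertices.

To bound $\omega_r$, let each center block all hubs, each hub block the other hubs, and each remaining vertex block its at most two neighbors. Any vertex then lies in at most $m$ balls of hubs, one ball of a center, and its own ball.

*Part 2.* Let $w_j=\sum_ix_{ij}$. If $w_j=m$, then $\mathsf{Flow}_{2\ell}(G,t_j,\{s\})=m$, so $t_j\in D(m)$ by monotonicity.

Independently for each $j$, draw $p_j$ uniformly from $[0,1]$, and then draw the bits $x_{ij}$ independently with mean $p_j$. Each $w_j$ is uniform on $\{0,\dots,m\}$. Let $o_j\in\{0,1\}$ indicate that $t_j$ is output, and put $g_j(w)=\mathbb E[o_j\mid w_j=w]$.

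Condition on $w_j=0$, on the network, and on the other targets. Then $t_j$ is uniform among $N-k+1$ centers. Hence
$$g_j(0)\le\frac{N/10}{N-k+1}\le\frac15 .$$

Given all rows of $x$ other than row $i$, the bits $x_{i1},\dots,x_{ik}$ are independent, with means $q_{ij}=(w_j-x_{ij}+1)/(m+1)$. Define
$$\chi_{ij}=\frac{x_{ij}}{q_{ij}}-\frac{1-x_{ij}}{1-q_{ij}} .$$
Given the other rows, these variables are independent over $j$ and have mean zero. Since $w_j-x_{ij}$ is uniform on $\{0,\dots,m-1\}$,
$$\mathbb E|\chi_{ij}|=2,\qquad \mathbb E\chi_{ij}^2=\frac{2(m+1)}m\sum_{d=1}^m\frac1d\le3(1+\ln m).$$
Direct substitution gives $\sum_i\chi_{ij}=(m+1)\big(\mathbf 1[w_j=m]-\mathbf 1[w_j=0]\big)$. Therefore
$$\sum_j\big(g_j(m)-g_j(0)\big)=\sum_i\mathbb E\sum_jo_j\chi_{ij}. \tag{10}$$

Fix $i$, and let $o'$ be the output indicators when $u_i$ is isolated. Given the other rows, $o'$ is independent of row $i$. For each fixed instance, apply privacy to the bounded function $o\mapsto|\sum_jo_j\chi_{ij}|$, and then average over instances:
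$$\mathbb E\sum_jo_j\chi_{ij}\le e\,\mathbb E\Big|\sum_jo'_j\chi_{ij}\Big|+\frac{2k}{20m}\le e\sqrt{3k(1+\ln m)}+\frac k{10m}\le\frac k{5m}.$$

By (10), some $j$ has $g_j(m)\le g_j(0)+1/5\le2/5$. So on some instance with $w_j=m$, the target $t_j\in D(m)$ is missed with probability at least $3/5$. ∎

**Proof of Corollary 2.** Part 1 follows from Theorem 1, Corollary 1, Lemma 3 and the cited bounds on weak coloring numbers.

For part 2, choose $\ell$ so that $\mathcal C$ contains the $\ell$-subdivision of every clique. Then $\mathcal C$ contains all the networks of Theorem 3, padded with any number of isolated protected vertices. Padding does not affect the proof of that theorem.

Take $m=\lceil n^\eta\rceil$ and $N=\Theta(n/(\ell m))$, and pad to exactly $n$ vertices. For large $n$ we have $N\ge2k$ and $n^{-2}\le1/(20m)$. Theorem 3 gives $Q(1)\le n^{3\eta+o(1)}$. It also shows that a budget of $N/10=\Omega(n^{1-\eta})$ does not suffice to find $D(m)\subseteq D(n^\eta)$ with probability $1/2$. ∎
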